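# Surrogate models for diffusion and synchronization on large graphs: a sharp $\sqrt{\log n}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial surrogates were recently proposed for parametric diffusion on graphs with community structure. Their guarantees contain a constant that is exponential in the degrees and in the final time, and they do not cover nonlinear models. We determine how the cost of a surrogate depends on the number $n$ of nodes. Our results apply to linear diffusion, monotone nonlinear diffusion, and identical Kuramoto oscillators in an arc shorter than a half circle. We prove that solutions with bounded data are bounded holomorphic functions of the edge weights in a sector of angle $c/\sqrt{\log n}$, whatever the graph, its time-dependent weights and the final time. This angle is optimal, and the Kuramoto model has singularities at this scale. With $d\le\sqrt{\log n}$ parameters, the minimax number of simulations needed for a fixed accuracy at a node is $(\Theta(\sqrt{\log n}/d))^d$. For larger $d$ and diffusivities bounded below, the curse of dimensionality saturates at $\exp((\log n)^{1/2+o(1)})$.

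**Keywords:** diffusion on graphs · Kuramoto model · sparse polynomial approximation · sample complexity

**Mathematics Subject Classification:** 34D06 · 41A10 · 41A63 · 65D40

## 1 Introduction

Polynomial surrogates work well when the parameter-to-solution map has a bounded holomorphic extension. The size of the complex domain and the bound on it then control the required degree and the number of simulations. This principle underlies much of the approximation theory of parametric PDEs [1, 7, 21].

D'Inverno, Ajavon and Brugiapaglia [10] brought it to graphs. They attach one diffusivity to each pair of communities and approximate the solution of $\dot u=M(t,y)u$ at a node. Their bound on the holomorphic extension is
$$\|u(0)\|_2\,\exp\Big(2\int_0^T\sup_z\|M(t,z)\|_{2\to2}\,dt\Big).$$
On their dense test graphs with a fixed number of communities, this is exponential in $nT$. They observe that accuracy declines as the graph grows, yet they expect surrogates to be most useful on very large graphs. They also propose treating parametric initial conditions and the Kuramoto model. This leads to the question studied here: *how does the cost of a surrogate really grow with the network, and does the answer survive nonlinearity?*

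For nonlinear ODEs, general holomorphy results rest on Gronwall-type estimates [14], which deteriorate with the final time and the Lipschitz constant. Parametric derivatives of all-to-all Kuramoto-type systems at large coupling are estimated in [13], and phase locking under uncertain couplings is studied in [2]. We know of no holomorphy estimate for these models that is uniform over weighted graphs and times.

For unforced *linear* diffusion, known tools give more than [10] states. The two-point inequality of Liskevich and Perelmuter [19] (compare $p$-ellipticity [6]) makes the flow contractive in $\ell^p$ when the edge weights have argument at most $c/\sqrt p$. Taking $p\asymp\log n$ gives that case of our holomorphy theorem. This argument does not give the nonlinear theorem. There the effective weights depend on the complex solution, their arguments need not be $O(1/\sqrt{\log n})$, and for the Kuramoto model they can be negative.

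### 1.1 Main contributions

1. We prove holomorphy with relative radius $c/\sqrt{\log n}$ in the edge weights and radius $c$ in the initial data (Theorem 1). The constants do not depend on the graph, the weights or the final time. The theorem also covers unequal natural frequencies for phase-cohesive solutions.
2. For diffusivities bounded below, polynomials of degree $D$ converge at the rate $\exp(-cD/\sqrt{\log n})$ (Corollary 1). For the Kuramoto model this rate is optimal up to the value of $c$ (Theorem 4).
3. We determine the minimax sample complexity at fixed accuracy (Theorem 3). It is $(\Theta(\sqrt{\log n}/d))^d$ for $d\le\sqrt{\log n}$, including for the degenerate parametrization of [10].
4. For diffusivities bounded below, $n^{o(1)}$ Legendre terms and $n^{o(1)}$ simulations suffice for *any* number of parameters, even one per edge (Theorems 2 and 3). Our upper and lower bounds on the logarithm of the sample complexity differ here by a factor $\log\log n$.

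Several tools are borrowed. Our norm adapts the Carleson norms of Koch–Tataru and Koch–Lamm [17, 18], with a heat kernel in place of parabolic cylinders. Entropy bounds on heat kernel gradients appear in [3] and in work [12] sharpening the localization of electrical flows [20]. The use of $\cos u$ as a comparison function follows Jäger and Kaul [15]. The sparsity lemma in Appendix A is a real-valued variant of a theorem of Kelman, Kindler, Lifshitz, Minzer and Safra [16].

### 1.2 Outline

Section 2 sets up the problem. Section 3 proves holomorphy and states its consequences for approximation and sampling. Section 4 constructs the graphs that give the lower bounds, and Section 5 concludes. The appendices prove the sparsity estimates.

## 2 Surrogate nonlinear diffusion on graphs

### 2.1 Graphs: notation

A weighted graph on $[n]=\{1,\dots,n\}$, $n\ge2$, is a family of continuous functions $w_{ij}=w_{ji}:[0,T]\to[0,\infty)$ with $w_{ii}=0$. We assume neither connectivity nor any bound on the weights. Let $\lambda\ge0$ be the minimum over $t$ of the second smallest eigenvalue of its Laplacian.

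We write $\nabla_{ij}u=u_j-u_i$ and $\operatorname{osc}u=\max_{i,j}|\nabla_{ij}u|$. For vectors, $\langle p,u\rangle=\sum_ip_iu_i$. The norm $\|\cdot\|_\infty$ is the maximum over nodes or edges, and also over time when its argument depends on time.

### 2.2 Diffusion and synchronization

We consider
$$\dot u_i=\omega_i(t)+\sum_jw_{ij}(t)\,\phi(u_j-u_i),\qquad u(0)=u^0,\qquad t\in[0,T].\tag{1}$$
The frequencies $\omega_i$ are continuous. By passing to a moving frame we assume $\sum_i\omega_i=0$.

**Assumption 1.** Fix $R>0$. The function $\phi$ is odd, real on the real axis and holomorphic near $[-R,R]$. In addition, one of the following holds:

- **(a)** $\phi'>0$ on $[-R,R]$;
- **(b)** $\phi=\sin$, $R<\pi$ and $\omega=0$.

Case (a) includes linear diffusion, $\phi=\tanh$, and the Kuramoto model with arbitrary frequencies and $R<\pi/2$. We define the memory time
$$\tau=\min\{T,(\log n)/\lambda\}\ \text{ in case (a)},\qquad \tau=T\ \text{ in case (b)}.$$

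Suppose that $\omega=0$ and $\operatorname{osc}u^0\le R$. Then (1) is a linear diffusion with nonnegative weights $w_{ij}\phi(\nabla_{ij}u)/\nabla_{ij}u$. By the maximum principle, the solution exists on $[0,T]$ and stays in $[\min u^0,\max u^0]$.

### 2.3 Community structure

Partition the nodes into $K$ communities. Label the $d=K(K+1)/2$ unordered pairs of communities by $[d]$, and let $\sigma(i,j)$ be the label of the pair containing $i$ and $j$. Fix $\kappa\in[0,1)$. Given a weighted graph $W$ and $y\in\mathcal U=[-1,1]^d$, set
$$w_{ij}(t)=x_{\sigma(i,j)}W_{ij}(t),\qquad x_k=x(y_k)=\kappa+(1-\kappa)\frac{1+y_k}2.\tag{2}$$
The parametrization used in [10] is $\kappa=0$, with its nonnegative time profiles absorbed into $W$.

Let $\mathcal F_{n,K}$ be the class of all maps $f(y)=u_v(T,y)$ given by (1)–(2) with $\omega=0$ and $\|u^0\|_\infty\le R/2$. The graph $W$, the partition, the data $u^0$, the node $v$ and the time $T$ are arbitrary. Every such $f$ is smooth and satisfies $|f|\le R/2$.

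Constants $c,C>0$ depend only on $\phi$, $R$ and $\kappa$, and may change from line to line.

### 2.4 Polynomial approximation and sample complexity

Let $\varrho$ be the uniform probability measure on $\mathcal U$, and let $\|\cdot\|$ be the norm of $L^2_\varrho$. We expand $f=\sum_{\nu\in\mathbb N_0^d}c_\nu\psi_\nu$ in orthonormal Legendre polynomials and put $f_\Lambda=\sum_{\nu\in\Lambda}c_\nu\psi_\nu$.

**Definition 1.** An algorithm chooses $m$ points of $\mathcal U$, possibly randomly and adaptively. It receives the values of $f$ there, with arbitrary errors of size at most $\varepsilon/10$, and returns a function $\hat f$. The *sample complexity* $m(n,K,\varepsilon)$ is the least $m$ for which some algorithm achieves $\mathbb E\|f-\hat f\|\le\varepsilon$ for all $f\in\mathcal F_{n,K}$ and all such errors.

## 3 Theoretical guarantees

**Theorem 1 (Holomorphy on arbitrary graphs).** *Let Assumption 1 hold, and let $u$ be a real solution of (1) with $\operatorname{osc}u(t)\le R$ on $[0,T]$. Put*
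$$\Gamma=\sqrt{(1+\tau\|\omega\|_\infty)\log n}.$$
*Let $h^0\in\mathbb C^n$. Let $\zeta_{ij}=\zeta_{ji}$ and $\eta_i$ be continuous complex functions of time, with $\sum_i\eta_i=0$. Suppose that*
$$\Delta:=\Gamma\|\zeta\|_\infty+\|h^0\|_\infty+\tau\|\eta\|_\infty<c.$$
*Then (1), with weights $w_{ij}(1+\zeta_{ij})$, initial data $u^0+h^0$ and frequencies $\omega+\eta$, has a solution $\tilde u$ on $[0,T]$, and*
$$\|\tilde u-u\|_\infty\le C\Delta.$$
*If $(\zeta,h^0,\eta)$ is holomorphic in finitely many parameters and jointly continuous with $t$, then $\tilde u(t)$ is holomorphic in these parameters wherever $\Delta<c$. The constants depend only on $\phi$ and $R$.*

*Proof.* We dominate the linearized flow by a positive kernel and measure gradients against that kernel. Steps 1 and 2 estimate the kernel, Step 3 treats the linearized equation, and Step 4 closes the nonlinear estimate.

Set $a_{ij}=w_{ij}\phi'(\nabla_{ij}u)$. Let $b=a$ in case (a) and $b=w$ in case (b). Both arrays are symmetric, $|a|\le b$, and $cw\le b\le Cw$. Define
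$$(Ah)_i=\sum_ja_{ij}\nabla_{ij}h,\qquad (Qh)_i=\sum_jb_{ij}\nabla_{ij}h+V_ih_i,\qquad V_i=\sum_j(b_{ij}-a_{ij})\ge0.$$
The symmetric matrices $A$ and $Q$ have the same diagonal, and their off-diagonal entries are $a_{ij}$ and $b_{ij}$. Expanding their propagators around the diagonal part gives $|P_A(t,s)|\le P_Q(t,s)$ entrywise.

For a node $v$ and a time $t$, let $p(s)=p^{v,t}(s)\ge0$ be row $v$ of $P_Q(t,s)$. It solves $\dot p=-Qp$ on $[0,t]$ with $p(t)=e_v$. Hence, for every $C^1$ vector function $\Phi$,
$$\Phi_v(t)-\langle p(t_0),\Phi(t_0)\rangle=\int_{t_0}^t\langle p,\dot\Phi-Q\Phi\rangle\,ds.\tag{3}$$

In case (a), let $\beta=\min_{[-R,R]}\phi'$ and $\tau_*=\min\{T,2\log n/(\beta\lambda)\}$. In case (b), let $\tau_*=T$. Thus $\tau_*\le C\tau$. Put $I_t=[\max(0,t-\tau_*),t]$. For functions $g$ on nodes and $F$ on ordered pairs of nodes, define
$$\|g\|_*=\sup_{v,t}\int_{I_t}\sum_ip_i^{v,t}|g_i|\,ds,\qquad [F]^2=\sup_{v,t}\int_{I_t}\sum_{i,j}p_i^{v,t}\,b_{ij}|F_{ij}|^2\,ds.$$

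**Step 1: the real solution.** Let $M=1$ in case (a) and $M=1/\cos(R/2)$ in case (b). We claim that
$$1\le\|p(s)\|_1\le M,\qquad\int_0^t\langle p,V\rangle\,ds\le M-1,\qquad[\nabla u]^2\le C(1+\tau\|\omega\|_\infty).\tag{4}$$
Taking $\Phi\equiv1$ in (3) gives $\|p(t_0)\|_1=1+\int_{t_0}^t\langle p,V\rangle\,ds$. So the first two claims reduce to $\|p\|_1\le M$.

In case (b), translate $u$ so that $|u_i|\le R/2$ at all times. The addition formula gives
$$\frac d{dt}\cos u_i=\sum_jw_{ij}\big(\cos u_j-\cos u_i\cos\nabla_{ij}u\big)=(Q\cos u)_i.$$
By (3), $\langle p(s),\cos u(s)\rangle=\cos u_v(t)\le1$, so $\|p(s)\|_1\le M$. Moreover,
$$V_i=\sum_jw_{ij}(1-\cos\nabla_{ij}u)\ge\frac2{\pi^2}\sum_jb_{ij}|\nabla_{ij}u|^2,$$
which proves the third claim.

In case (a), $V=0$ and only the third claim needs proof. The function $\phi(s)/(s\phi'(s))$ is smooth and positive on $[-R,R]$, and equals $1$ at $0$. It therefore lies between $(1+L|s|)^{-1}$ and $1+L|s|$ for some $L>0$. Put
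$$\gamma=4L,\qquad\chi(s)=\frac{e^{\gamma s}-1}\gamma-\frac{\phi(s)}{\phi'(s)}.$$
For $r\ge0$ we have $e^r-1\ge r+r^2/2$ and $1-e^{-r}\le r/(1+r/2)$. So, for $0\le s\le R$,
$$\chi(s)\ge Ls^2,\qquad\chi(-s)\ge\frac s{1+Ls}-\frac s{1+2Ls}\ge cs^2.$$
The mean of $u$ is conserved, so after a translation $|u_i|\le R$. The function $\Phi_i=e^{\gamma u_i}$ satisfies
$$(\dot\Phi-Q\Phi)_i=\gamma\Phi_i\Big(\omega_i-\sum_jb_{ij}\chi(\nabla_{ij}u)\Big).$$
Insert this in (3) on $I_t$ and use $e^{-\gamma R}\le\Phi_i\le e^{\gamma R}$. This proves (4).

**Step 2: entropy of the kernel.** For $\delta>0$, let $H_\delta(s)=\sum_i(p_i+\delta)\log(p_i+\delta)$. Then
$$\dot H_\delta=\frac12\sum_{i,j}b_{ij}(p_i-p_j)\log\frac{p_i+\delta}{p_j+\delta}-\sum_iV_ip_i\big(1+\log(p_i+\delta)\big).$$
As $\delta\to0$ we have $H_\delta(t)\to0$. By Jensen's inequality and (4), the limit of $-H_\delta(0)$ is at most $M\log n$. Integrate in time, and use (4) together with $(r-r')\log(r/r')\ge2(r-r')^2/(r+r')$. With the convention $0/0=0$, we obtain
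$$\int_0^t\sum_{i,j}b_{ij}\frac{(p_i-p_j)^2}{p_i+p_j}\,ds\le M\log n+(M-1)(1+\log M)\le C\log n.$$
For antisymmetric $F$, the Cauchy–Schwarz inequality now gives
$$\int_{I_t}\sum_{i,j}b_{ij}|p_i-p_j|\,|F_{ij}|\,ds\le C\sqrt{\log n}\,[F].\tag{5}$$

**Step 3: the linearized equation.** Write $(\operatorname{div}F)_i=\sum_jb_{ij}F_{ij}$. Suppose that a complex function $h$ solves
$$\dot h=Ah+\operatorname{div}F+g,\qquad F_{ij}=-F_{ji},\qquad\sum_ig_i=0.\tag{6}$$
We claim that
$$\|h\|_\infty+[\nabla h]\le C\big(\|h(0)\|_\infty+E\big),\qquad E:=\sqrt{\log n}\,[F]+\|g\|_*.\tag{7}$$
The mean of $h$ is constant and $A$ annihilates constants, so we may assume that the mean is zero.

Fix $t$ and write $I_t=[t_0,t]$. On $I_t$, solve $\dot h^*=Qh^*+\operatorname{div}F$ with $h^*(t_0)=0$. Antisymmetry gives
$$\langle p,\operatorname{div}F\rangle=\frac12\sum_{i,j}b_{ij}(p_i-p_j)F_{ij}.$$
Since $[t_0,t']\subset I_{t'}$ for $t'\in I_t$, (3) and (5) give $|h_i^*|\le CE$ throughout $I_t$.

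The difference $h-h^*$ solves the equation with matrix $A$ and source $g+(A-Q)h^*$. Here $|((A-Q)h^*)_i|\le V_i\|h^*\|_\infty$. Duhamel's formula, $|P_A|\le P_Q$ and (4) yield
$$\|h(t)-P_A(t,t_0)h(t_0)\|_\infty\le CE.$$
If $t_0=0$, then $\|P_A(t,0)h(0)\|_\infty\le M\|h(0)\|_\infty$. If $t_0>0$, we are in case (a) with $\beta\lambda\tau_*=2\log n$, and the spectral gap gives
$$\|P_A(t,t_0)h(t_0)\|_\infty\le n^{-2}\|h(t_0)\|_2\le\tfrac12\|h\|_\infty.$$
Taking the supremum over $t$ proves the bound on $\|h\|_\infty$ in (7).

For the gradient, apply (3) on $I_t$ to $\Phi_i=|h_i|^2$. Put $S_i=2\operatorname{Re}\big(\bar h_i(\operatorname{div}F+g)_i\big)$. A direct computation gives
$$\begin{aligned}(\dot\Phi-Q\Phi)_i&=-\sum_ja_{ij}|\nabla_{ij}h|^2-\sum_j(b_{ij}-a_{ij})|h_j|^2+S_i\\&\le-\sum_jb_{ij}|\nabla_{ij}h|^2+4V_i\|h\|_\infty^2+S_i.\end{aligned}$$
By antisymmetry,
$$2\sum_ip_i\bar h_i(\operatorname{div}F)_i=\sum_{i,j}b_{ij}\big(p_i(\bar h_i-\bar h_j)+(p_i-p_j)\bar h_j\big)F_{ij}.$$
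Estimate the first part by Cauchy–Schwarz and the second by (5). With (4), this gives
$$[\nabla h]^2\le5M\|h\|_\infty^2+[\nabla h]\,[F]+C\|h\|_\infty E,$$
and (7) follows. The same proof applies on every $[0,T']\subset[0,T]$, with all suprema restricted to $t\le T'$.

**Step 4: the nonlinear equation.** Choose $r_0\in(0,1]$ so that $\phi$ is holomorphic within distance $3r_0$ of $[-R,R]$. Let $h=\tilde u-u$ on its interval of existence. Let $X(T')$ denote $\|h\|_\infty+[\nabla h]$ computed on $[0,T']$. This function is continuous, and $X(0)\le\Delta$.

The function $h$ solves (6) with
$$b_{ij}F_{ij}=w_{ij}\zeta_{ij}\,\phi(\nabla_{ij}\tilde u),$$
$$g_i=\eta_i+\sum_jw_{ij}\big(\phi(\nabla_{ij}\tilde u)-\phi(\nabla_{ij}u)-\phi'(\nabla_{ij}u)\nabla_{ij}h\big),$$
where $F_{ij}=0$ if $w_{ij}=0$. Since $\phi$ is odd, $F$ is antisymmetric and $\sum_ig_i=0$. As long as $X\le r_0$, Taylor's formula gives
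$$[F]\le C\|\zeta\|_\infty\big([\nabla u]+1\big),\qquad\|g\|_*\le C\tau\|\eta\|_\infty+C[\nabla h]^2.$$
Note that the quadratic term carries no factor depending on $n$. By (4) and (7),
$$X\le C_1(\Delta+X^2)$$
for some $C_1\ge1$.

We may assume $\Delta>0$. If $2C_1\Delta<r_0$ and $4C_1^2\Delta<1$, the last inequality excludes the value $X=2C_1\Delta$. So $X<2C_1\Delta$ on the whole interval of existence. The solution stays in a compact subset of the domain of the vector field, and hence exists on $[0,T]$. Holomorphic dependence follows from the standard theorem for ODEs with holomorphic parameters. ∎

**Remark 1 (Unequal frequencies).** In case (a), $\Gamma\le C\log n$ for every $T$ as soon as $\|\omega\|_\infty\le\lambda$. The oscillation hypothesis is the usual phase cohesiveness condition [11]. It holds for all times if $\operatorname{osc}u^0\le R/2$ and $\|\omega\|_\infty\le c\lambda/\log n$. To see this, apply Theorem 1 to the unforced solution with $\eta=\omega$.

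**Remark 2 (The half circle and symmetry are needed).** Take two Kuramoto oscillators with weight $x$ and initial gap $2\arctan e^{2T}<\pi$. Their final gap is $2\arctan e^{2T(1-x)}$, whose derivative at $x=1$ is $-2T$. So the theorem fails for $R=\pi$. On a directed path, linear diffusion produces the output $\mathbb P(\mathrm{Poisson}(xn)\ge n-1)$. Its derivative at $x=1$ has order $\sqrt n$.

### 3.1 Polynomial approximation rates

From now on $n\ge8$ and $\omega=0$, so that $\Gamma=\sqrt{\log n}$.

**Corollary 1 (Exponential convergence).** *As a function of $x\in(0,\infty)^d$, every $f\in\mathcal F_{n,K}$ extends holomorphically to the product of the sectors $|\arg z_k|<c/\Gamma$, where it is bounded by $C$. Moreover,*
$$\sum_{k=1}^dx_k\Big|\frac{\partial f}{\partial x_k}\Big|\le C\Gamma.\tag{8}$$
*If $\kappa>0$ and $\Lambda=\{0,\dots,D\}^d$, then*
$$\|f-f_\Lambda\|\le C\sqrt d\,\exp\big(-cD/\sqrt{\log n}\big).\tag{9}$$

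*Proof.* Apply Theorem 1 at $x_k=|z_k|$ with $\zeta_{ij}=z_{\sigma(i,j)}/x_{\sigma(i,j)}-1$. The local extensions agree by uniqueness for the ODE. For (8), take $\zeta_{ij}=s\operatorname{sign}(\partial f/\partial x_{\sigma(i,j)})$ and let $s\to0$.

If $\kappa>0$, the map $y_k\mapsto x_k$ sends the Bernstein ellipse of parameter $\rho=1+c/\Gamma$ into the sector. Fix the other variables and write $y_k=\cos\theta$. By Parseval's identity on the circles of radii $\rho^{\pm1}$, truncating the Fourier series at degree $D$ leaves an $L^2(d\theta)$ error of at most $C\rho^{-D}$. Since $|dy_k|\le|d\theta|$, we get $\sum_{\nu_k>D}c_\nu^2\le C\rho^{-2D}$. Summing over $k$ gives (9). ∎

The next result is proved in Appendix B.

**Theorem 2 (Number of Legendre terms).** *Let $0<\varepsilon\le1/2$.*

1. *There is an explicit lower set $\Lambda$ such that $\|f-f_\Lambda\|\le\varepsilon$ for all $f\in\mathcal F_{n,K}$, and*
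$$|\Lambda|\le\Big(e+\frac{C\Gamma}{d\,\varepsilon^6}\Big)^d.$$
2. *Let $\kappa>0$. For every $K$ and every $f\in\mathcal F_{n,K}$, there is a set $\Lambda$ with $\|f-f_\Lambda\|\le\varepsilon$ and*
$$|\Lambda|\le(\Gamma/\varepsilon)^{C\Gamma/\varepsilon^2}.$$
*Each $\nu\in\Lambda$ has at most $C\Gamma/\varepsilon^2$ nonzero entries, each at most $C\Gamma/\varepsilon^2$.*

### 3.2 Sample complexity

**Theorem 3 (Minimax number of simulations).** *There is $\varepsilon_0>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0]$, with constants $c_\varepsilon,C_\varepsilon$ independent of $n$ and $K$.*

1. *If $d\le\sqrt{\log n}$, then*
$$\Big(\frac{c_\varepsilon\sqrt{\log n}}d\Big)^d\le m(n,K,\varepsilon)\le\Big(\frac{C_\varepsilon\sqrt{\log n}}d\Big)^d.$$
2. *If $\kappa>0$, $d\ge\sqrt{\log n}$ and $K\le\sqrt n$, then*
$$c_\varepsilon\,e^{c\sqrt{\log n}}\le m(n,K,\varepsilon)\le e^{C_\varepsilon\sqrt{\log n}\,\log\log n}.$$
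*This upper bound holds for all $K\le n$.*

*Both upper bounds are attained with independent uniform samples.*

*Proof of the upper bounds.* Put $\varepsilon'=\varepsilon/10$ and apply Theorem 2 at accuracy $\varepsilon'/2$. For each admissible $\Lambda$, take an $\varepsilon'/2$-net of the ball of radius $R/2$ in $\operatorname{span}\{\psi_\nu:\nu\in\Lambda\}$. Clip its members to $[-R/2,R/2]$. The union $\mathcal N$ of these nets approximates every $f\in\mathcal F_{n,K}$ within $\varepsilon'$.

In part 1, $\log|\mathcal N|\le C_\varepsilon|\Lambda|\le(C_\varepsilon\Gamma/d)^d$. In part 2, the indices are chosen among at most $(C_\varepsilon d\Gamma)^{C_\varepsilon\Gamma}$ candidates. Since $\log d\le2\Gamma^2$, this gives $\log|\mathcal N|\le\Gamma^{C_\varepsilon\Gamma}$.

Draw $m\ge C\varepsilon^{-2}\log(2|\mathcal N|/\delta)$ independent points, and let $\|\cdot\|_m$ be the empirical $L^2$ norm. By Bernstein's inequality, with probability at least $1-\delta$, all $g\in\mathcal N$ satisfy
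$$\big|\,\|f-g\|_m^2-\|f-g\|^2\big|\le\max\{\varepsilon'\|f-g\|,\varepsilon'^2\}.$$
On this event, $\big|\,\|f-g\|_m-\|f-g\|\,\big|\le\varepsilon'$.

Let $\hat f$ be the least squares fit to the data within $\mathcal N$. Some member of $\mathcal N$ has empirical residual at most $3\varepsilon'$. Hence $\|f-\hat f\|_m\le4\varepsilon'$ and $\|f-\hat f\|\le5\varepsilon'=\varepsilon/2$. Taking $\delta=\min\{1/2,\varepsilon/(2R)\}$ bounds the expected error by $\varepsilon$. ∎

**Remark 3 (All nodes at once).** Replacing $\delta$ by $\delta/n$ costs $C\varepsilon^{-2}\log n$ further samples. The same simulations then give accurate surrogates at all nodes simultaneously.

**Remark 4 (Computation).** Theorem 3 counts simulations, and we do not claim that the search over $\mathcal N$ is efficient. In part 1 the space is known in advance, so weighted least squares [8] can be used instead, at a logarithmic cost in samples.

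## 4 Lower bounds on synthetic graphs

### 4.1 A hypercube with communities

Let $K\le\sqrt n$, which is automatic when $d\le\Gamma$. Fix an integer $1\le k\le\min\{d,\Gamma\}$ and put
$$q=\Big\lfloor\frac{\log_2n}{2k}\Big\rfloor\ge\max\Big\{1,\frac{\Gamma^2}{4k}\Big\},\qquad H=\{\pm1\}^{k\times q}.$$
Take the node set $H\times[K]$, padded to size $n$ with isolated nodes of initial value zero. The node $(\xi,j)$ belongs to community $j$. The weights are constant in time, and there are two kinds of edges.

- Any two nodes of a cluster $\{\xi\}\times[K]$ are joined with a large weight $N$.
- For $l\le k$, let $\{j_l,j_l'\}$ be the pair of communities with label $l$. If $\xi'$ comes from $\xi$ by changing one entry of row $l$ from $+1$ to $-1$, join $(\xi,j_l)$ to $(\xi',j_l')$ with weight $K/(2\phi'(0))$.

Let $T=1$ and $v=(\mathbf 1,1)$. For $g:H\to\{\pm1\}$ and small $\alpha>0$, let $f_g\in\mathcal F_{n,K}$ be the output for the data $u^0(\xi,j)=\alpha g(\xi)$.

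**Lemma 1.** *Let $X_y\in H$ have independent entries, with mean $e^{-x_l}$ in row $l$. For $0<\alpha<c$ and $N$ large enough, every $g$ satisfies*
$$\big\|f_g-\alpha\,\mathbb Eg(X_y)\big\|\le C\alpha^2.$$

*Proof.* Apply Theorem 1 at $u\equiv0$. The output is holomorphic in $\alpha$ and bounded by $C$ on $|\alpha|<c$. By Cauchy's estimate it equals $\alpha U_v(1)+O(\alpha^2)$, uniformly in $N$, $g$ and $y$. Here
$$\dot U=-(L_0+NL_1)U,\qquad U(0)=g,$$
where $L_0$ and $NL_1$ are the Laplacians of the weights $\phi'(0)w_{ij}$ between and within clusters.

Fix $y\in(-1,1]^d$. The orthogonal projection $\Pi$ onto $\ker L_1$ averages over clusters. The energy $\langle U,(L_0+NL_1)U\rangle$ decreases in time, and its initial value is independent of $N$. So $(I-\Pi)U\to0$ uniformly on $[0,1]$ as $N\to\infty$. Since $\Pi\dot U=-\Pi L_0U$, it follows that $U(1)\to e^{-\Pi L_0\Pi}g$.

The operator $-\Pi L_0\Pi$ generates independent flips of the entries, at rate $x_l/2$ in row $l$. Thus $U_v(1)\to\mathbb Eg(X_y)$. We have $|U|\le1$ and there are finitely many $g$, so dominated convergence finishes the proof. ∎

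### 4.2 Proof of the lower bounds in Theorem 3

Let $\bar\xi\in\mathbb R^k$ be the vector of row means of $\xi$. Put $\mu(y)=(e^{-x_l})_{l\le k}$ and $\ell^2=k/q$. Then
$$\mathbb E|\bar X_y-\mu(y)|^2\le\ell^2,\qquad\ell\le2k/\Gamma.$$
Let $Z$ be a smooth centered Gaussian field on $\mathbb R^k$ with covariance $\exp(-|s-s'|^2/\ell^2)$. Choose the random data $g(\xi)=\operatorname{sign}Z(\bar\xi)$, and put $G(y)=Z(\mu(y))$. Note that $\mathbb E\|G\|^2=1$.

For jointly Gaussian standard variables, $\mathbb E[Z_1\operatorname{sign}Z_2]=\sqrt{2/\pi}\,\mathbb E[Z_1Z_2]$. Jensen's inequality and Lemma 1 therefore give
$$\mathbb E\int Gf_g\,d\varrho\ge\alpha\sqrt{2/\pi}\,e^{-1}-C\alpha^2\ge\alpha/4$$
for a sufficiently small fixed $\alpha$. Set $\varepsilon_0=\alpha/8$.

Consider an algorithm with $m$ samples and accuracy $\varepsilon\le\varepsilon_0$. We may clip its output to $[-R/2,R/2]$. Give it the values of $f_g$ rounded to the nearest point of $(\varepsilon/10)\mathbb Z$. Its guarantee holds conditionally on $Z$, so
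$$\mathbb E\int G\hat f\,d\varrho\ge\alpha/4-\varepsilon\ge\alpha/8.\tag{10}$$

For each value of its random seed, the algorithm has at most $(C/\varepsilon)^m$ possible outputs. For a fixed function $h$, the variable $\int Gh\,d\varrho$ is a centered Gaussian. By Schur's test its variance is at most $\Sigma\|h\|^2$, where
$$\Sigma=\sup_y\int e^{-|\mu(y)-\mu(y')|^2/\ell^2}\,d\varrho(y')\le\Big(\frac{e\sqrt\pi\,\ell}{1-\kappa}\Big)^k\le\Big(\frac{Ck}\Gamma\Big)^k.$$
Here we used that the variables $e^{-x_l}$ are independent, with densities at most $e/(1-\kappa)$.

By the standard bound on the maximum of finitely many Gaussians, the left side of (10) is at most $(R/2)\sqrt{2\Sigma m\log(C/\varepsilon)}$. Hence, for some $c_1\in(0,1]$,
$$m\ge\frac{(c_1\Gamma/k)^k}{\log(C/\varepsilon)}.$$
Part 1 follows with $k=d$, and part 2 with $k=\max\{1,\lfloor c_1\Gamma/e\rfloor\}$. ∎

### 4.3 Singularities of the Kuramoto model

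For linear diffusion the solution map is entire, and only its size limits the useful sector. For the Kuramoto model, holomorphy itself fails at the scale found in Theorem 1.

**Theorem 4 (Optimality of the sector).** *Let $\kappa>0$, $K=1$, and let $n$ be sufficiently large.*

1. *Some $f\in\mathcal F_{n,1}$ satisfies $|f'(0)|\ge c\sqrt{\log n}$.*
2. *If $\phi=\sin$, some $f\in\mathcal F_{n,1}$ has radius of convergence at most $C/\sqrt{\log n}$ at $y=0$.*

*Proof.* A class of $L$-Lipschitz functions on $[-1,1]$ can be recovered to accuracy $\varepsilon_0$ from $1+CL$ samples. By Theorem 3, some $f$ therefore has $|f'(y)|\ge c\Gamma$ at some point $y$. Multiplying $W$ by $x(y)/x(0)\ge\kappa$ moves this point to $0$ and proves part 1.

For part 2, take $f_0\in\mathcal F_{n-1,1}$ from part 1, observed at a node $v$. Add an isolated node $v'$ with initial value zero. Reparametrize time so that all weights vanish at the final time. Then append a second stage in which only the edge $vv'$ is active, with $\int W_{vv'}\,dt=1/2$. Call the resulting output at $v$ $f_1$. Both $f_0$ and $f_1$ belong to $\mathcal F_{n,1}$.

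During the second stage $u_v+u_{v'}$ is conserved, and the gap $\delta=u_v-u_{v'}$ solves $\dot\delta=-2xW_{vv'}\sin\delta$. Its final value $\delta=2f_1-f_0$ thus satisfies $\tan(\delta/2)=e^{-x}\tan(f_0/2)$. With $\vartheta=\tanh(x/2)$, this reads
$$e^{i\delta}\big(1+\vartheta e^{if_0}\big)=e^{if_0}+\vartheta.\tag{11}$$

Suppose that $f_0$ and $f_1$ are holomorphic on $|y|<r$, where $r\le\kappa$. On this disc $\operatorname{Re}x>0$, so $\vartheta$ is holomorphic and omits $0$ and $\pm1$. Also, (11) persists on the disc.

The function $\Psi=-\vartheta e^{if_0}$ omits $0$. It also omits $1$, since $\Psi=1$ and (11) would force $\vartheta^2=1$. As $|\Psi(0)|\le1$, Schottky's theorem bounds $\Psi$ by an absolute constant on $|y|\le r/2$. Hence $|\Psi'(0)|\le C/r$. On the other hand, $\vartheta$ and $f_0$ are real on the real axis, so
$$|\Psi'(0)|\ge\tanh(\kappa/2)\,|f_0'(0)|\ge c\Gamma.$$
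Therefore $r\le C/\Gamma$. For large $n$ this bound is smaller than $\kappa$, so one of $f_0,f_1$ has the required property. ∎

By Cauchy's estimate, part 1 shows that the angle in Corollary 1 has the optimal order for every admissible $\phi$. Geometric convergence of the Legendre series at rate $\rho^{-D}$ implies holomorphy inside the Bernstein ellipse of parameter $\rho$. So part 2 shows that the exponent in (9) is optimal for the Kuramoto model, even if the prefactor is allowed to depend on the graph.

## 5 Conclusion

For unforced diffusion and synchronization with bounded data, the worst-case effect of the network on a surrogate is governed by the single quantity $\sqrt{\log n}$. It is the inverse width of the domain of holomorphy and the polynomial degree needed for fixed accuracy. Up to a factor $\log\log n$ in the exponent, it also marks where the curse of dimensionality saturates. Degrees, stiffness, time dependence and the final time do not enter these bounds.

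We have not removed that factor $\log\log n$, and the dependence on $\varepsilon$ in Theorems 2 and 3 is not optimized. For Kuramoto oscillators with unequal frequencies and unbounded time horizon, Theorem 1 requires an arc shorter than $\pi/2$. Twisted states and the approach to the synchronization threshold lie outside its scope.

## Appendix A: A sparsity lemma on the Boolean cube

For $F:\{\pm1\}^N\to[-1,1]$, let $\hat F(S)$ be its Walsh coefficients. Let $D_iF$ be half the change of $F$ when coordinate $i$ is flipped, and put $J(F)=1+\sum_i\mathbb E|D_iF|$. We use Bonami's inequality [4]:
$$\sum_S(p-1)^{|S|}\hat g(S)^2\le\|g\|_p^2,\qquad1<p\le2.\tag{12}$$
The proof below combines the random partitions of [16] with a Blei-type inequality, as used in [9].

**Lemma 2.** *For every integer $r\ge1$ there is $t\in[4,Cr]$ such that, for all $N$ and all $F$,*
$$\sum_{|S|\le r}|\hat F(S)|^{2-2/t}\le Cr^2J(F).$$

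*Proof.* Put $t_j=5\cdot2^j-1$ and $r_0=1$. Let $r_{j+1}$ be the largest size of a set that a uniform random bipartition splits into two parts of size at most $r_j$ with probability at least $1/2$. Then $r_j+1\le r_{j+1}\le2r_j$, so $t_j\ge4r_j$.

Chebyshev's inequality gives $r_{j+1}\ge2r_j-3\sqrt{r_j}$. Thus $r_j$ eventually grows geometrically, and $\sum_jr_j^{-1/2}<\infty$. The same inequality then gives $r_j\ge c2^j$. It therefore suffices to prove
$$\sum_{|S|\le r_j}|\hat F(S)|^{2-2/t_j}\le4^jJ(F).\tag{13}$$
For $j=0$ this follows from $|\hat F(S)|\le1$ and $|\hat F(\{i\})|\le\mathbb E|D_iF|$.

Assume (13), and write $r=r_j$, $t=t_j$, $p=2-2/t$. Fix a partition $[N]=X\sqcup Y$. For $A\subset X$ and $B\subset Y$ of size at most $r$, put
$$\mu_{AB}=\hat F(A\cup B)^2,\qquad\alpha_A=\sum_B\mu_{AB},\qquad\beta_B=\sum_A\mu_{AB}.$$
For $z\in\{\pm1\}^Y$, let $g_A(z)$ be the coefficient of $A$ in $F(\cdot,z)$. Since $(p-1)^r\ge1-2r/t\ge1/2$, (12) gives $\alpha_A\le2\|g_A\|_p^2$. Applying (13) to each $F(\cdot,z)$ yields
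$$\sum_A\alpha_A^{1-1/t}\le2\,\mathbb E_z\sum_A|g_A(z)|^p\le2\cdot4^jJ(F)=:L.$$
The same bound holds for $\beta$.

Let $\theta=1/(2t+1)=1/t_{j+1}$, and sum only over pairs with $\mu_{AB}>0$. Hölder's inequality gives
$$\sum\mu_{AB}^{1-\theta}\le\Big(\sum\alpha_A\beta_B\Big)^\theta\Big(\sum\mu_{AB}(\alpha_A\beta_B)^{-1/(2t)}\Big)^{1-\theta}.$$
The first sum on the right is at most $1$ by Parseval's identity. The second is at most $L$ by Cauchy–Schwarz. As $L\ge1$, the left side is at most $L$.

Now average over a uniform random partition. Each $S$ with $|S|\le r_{j+1}$ is counted with probability at least $1/2$. This proves (13) for $j+1$. ∎

## Appendix B: Proof of Theorem 2

After rescaling, assume $|f|\le1$. Put $\mathcal I_k=\int x_k|\partial f/\partial x_k|\,d\varrho$. By (8), $\sum_k\mathcal I_k\le C\Gamma$.

**Tails in one variable.** Let $g:[-1,1]\to[-1,1]$ have total variation $\mathrm{TV}(g)$. Convolve $g(\cos\theta)$ with a Jackson kernel of degree less than $j$. This kernel is even and nonnegative, with mass one and first absolute moment at most $C/j$. The result is a polynomial in $\cos\theta$, bounded by $1$, with $L^1(d\theta)$ error at most $C\,\mathrm{TV}(g)/j$. Its squared $L^2(dy)$ error obeys a bound of the same form.

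If $\kappa>0$, the total variation of $f$ in $y_k$, averaged over the other variables, is at most $\mathcal I_k/\kappa$. Hence
$$\sum_{\nu_k\ge j}c_\nu^2\le C\mathcal I_k/j\qquad(\kappa>0,\ j\ge1).\tag{14}$$

For general $\kappa$, first make $f$ constant in $y_k$ on $\{(1+y_k)/2\le s\}$, keeping it continuous. This costs at most $4s$ in squared error. On the remaining set $x_k\ge s$, so the average variation is at most $\mathcal I_k/s$. Optimizing over $s$ gives
$$\sum_{\nu_k\ge j}c_\nu^2\le C\min\big\{1,\sqrt{\mathcal I_k/j}\big\}.\tag{15}$$

**Part 1.** Integrating (15) gives
$$\sum_\nu\nu_k^{1/3}c_\nu^2\le C\int_0^\infty\min\{1,\sqrt{\mathcal I_k}\,s^{-3/2}\}\,ds\le C\mathcal I_k^{1/3}.$$
By concavity, the sum over $k$ is at most $Cd(\Gamma/d)^{1/3}$. Set
$$L=\frac{C\Gamma}{d\,\varepsilon^6},\qquad\Lambda=\Big\{\nu:\sum_k(\nu_k/L)^{1/3}\le d\Big\}.$$
For $C$ large, Markov's inequality gives $\|f-f_\Lambda\|\le\varepsilon$. Finally,
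$$|\Lambda|\le e^d\Big(\sum_{j\ge0}e^{-(j/L)^{1/3}}\Big)^d\le e^d(1+6L)^d.$$

**Part 2.** Following [5], regard $f$ as a function of the binary digits of the numbers $(1+y_k)/2$. Flipping digit $i$ moves such a number by $2^{-i}$, so $\mathbb E|D_{k,i}f|\le2^{-i}\mathcal I_k/\kappa$. Thus $J(f)\le J:=C\Gamma$. Lemma 2 applies to $f$ by conditioning on finitely many digits and passing to the limit.

We have $\sum_S|S|\hat f(S)^2=\sum_{k,i}\mathbb E|D_{k,i}f|^2\le J$. So the sets of size greater than $r=\lceil3J/\varepsilon^2\rceil$ carry squared mass at most $\varepsilon^2/3$.

Take $t$ and $C$ from Lemma 2, and put $\delta=(\varepsilon^2/(3Cr^2J))^t$. The sets with $|S|\le r$ and $\hat f(S)^2<\delta$ carry mass at most $\delta^{1/t}Cr^2J=\varepsilon^2/3$. At most $1/\delta$ sets remain. Each involves digits from a set $U\subset[d]$ of at most $r$ coordinates. Let $\mathcal S$ be the family of these sets $U$.

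The Walsh functions involving exactly the coordinates in $U$ span the same closed subspace as the $\psi_\nu$ with $\operatorname{supp}\nu=U$. Indeed, both span the functions of $y_U$ that have mean zero in each of these variables. Consequently,
$$\sum_{\operatorname{supp}\nu\notin\mathcal S}c_\nu^2\le2\varepsilon^2/3.$$
By (14), the indices with an entry larger than $D=\lceil C\Gamma/\varepsilon^2\rceil$ carry mass at most $\varepsilon^2/3$. Therefore
$$\Lambda=\{\nu:\operatorname{supp}\nu\in\mathcal S,\ \max_k\nu_k\le D\}$$
satisfies $\|f-f_\Lambda\|\le\varepsilon$ and $|\Lambda|\le D^r/\delta\le(\Gamma/\varepsilon)^{C\Gamma/\varepsilon^2}$. ∎
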